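# Optimal subsampling for composite quantile regression with distributed data when the dimension is nearly the subsample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subsampling for composite quantile regression when the number of covariates $p$ grows with the subsample size $r$. The existing L-optimal estimator, whose theory assumes fixed $p$, can lose its root-$r$ rate when $p/\sqrt r\to\infty$. We construct a one-step estimator whose bias cancels by an exact symmetry. For designs with regular tails, every slope contrast is asymptotically normal about its true value, with the fixed-dimension variance, as soon as $p=o(r)$. This range cannot be enlarged. The errors need no moments, no symmetry and no differentiable density, and their law may vary across sites. The number of quantile levels is unrestricted, and the number of sites may exceed $r$. We also give a consistent variance estimator and justify the two-step L-optimal procedure.

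## 1 Introduction

Massive datasets are often stored at many sites and contain many covariates. Subsampling reduces the cost of moving and fitting such data. It also changes the relevant asymptotics, because a dimension that is negligible beside the full sample size $n$ need not be negligible beside the subsample size $r$.

Wang et al. (2018) chose subsampling probabilities for logistic regression by minimizing an asymptotic variance. Wang and Ma (2021) treated quantile regression, Yu et al. (2022) developed distributed Poisson subsampling, and Li et al. (2026) considered longitudinal quantile regression. For composite quantile regression (CQR; Zou and Yuan, 2008) with distributed data, Yuan et al. (2023) proved asymptotic normality of the weighted subsample estimator and derived L-optimal probabilities. Their theorem is our starting point. It assumes a common error law, $r=o(n)$, and fixed numbers of covariates and quantile levels.

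Growing dimension has mainly been studied without subsampling. Up to logarithms, Portnoy (1985) and Mammen (1989) require $p^{3/2}=o(n)$ for smooth scores and balanced designs. He and Shao (2000) require $p^3=o(n)$ for nonsmooth scores. For smoothed quantile losses, He et al. (2023) and Chen et al. (2026) require $p^{8/3}=o(n)$. Lin et al. (2024) reach $p^{3/2}=o(n)$ by jackknifing smooth estimating equations. Lei et al. (2018) allow $p$ proportional to $n$, but use a smooth strongly convex loss and sub-Gaussian errors, and centre the estimator at its expectation. Chang and Kuchibhotla (2026) reach $p\log^2(en)=o(n)$ for least squares coefficients, assuming more than two error moments. None of these results gives a correctly centred CQR limit throughout the range $p=o(n)$.

This paper makes three contributions. First, we extend the slope limit of Yuan et al. (2023) to $p=o(r)$, with no sparsity assumption and no logarithmic loss. The result covers arbitrary quantile levels, $o(n)$ sites with different error laws, and the full-data case $r=n$. Second, we prove that estimated L-optimal probabilities perform as well as their oracle versions in this range. Third, we show that the original estimator must be changed to reach this range, and that the range is sharp.

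Several ingredients are known. One-step robust regression goes back to Bickel (1975), and Zhao et al. (2014) used a CQR step under sparsity. Pairwise differencing is a standard way to symmetrize errors (Honoré and Powell, 1994). Differences of replicates are used to mimic symmetric noise in deconvolution (Delaigle et al., 2008). Lei et al. (2018) applied Poincaré inequalities to M-estimators, and our curvature bounds use the small-ball method (Koltchinskii and Mendelson, 2015). The new ingredients are a score whose conditional mean is exactly odd in one pilot error, and a randomly weighted pilot that concentrates at a dimension-free rate without error moments.

Section 2 presents the method and its theory. Section 3 gives two examples that delimit the range of dimensions, and Section 4 concludes. The Appendix contains the proofs.

## 2 Methods

### 2.1 Model and notation

The records $1,\dots,n$ are divided into sites $I_1,\dots,I_K$ of sizes $n_1,\dots,n_K$. When $k$ appears together with a record $i$, it denotes the site of $i$. The model is

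$$y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $x_i\in\mathbb R^p$ are nonrandom and the errors are independent. At site $k$ the errors have distribution function $F_k$ and density $f_k$. We do not centre $F_k$, so it absorbs a site intercept. Machines known to share an error law may be merged into one site. Thus the model of Yuan et al. (2023) is the case $K=1$, whatever the number of machines. All quantities may depend on $n$.

Let $\nu$ be a probability measure on $(0,1)$. Ordinary CQR takes $\nu$ uniform on $M$ quantile levels. With $b_k(\tau)=\inf\{t:F_k(t)\ge\tau\}$, put

$$\psi_k(e)=\int\{\tau-I(e<b_k(\tau))\}\,d\nu(\tau),\qquad \kappa_k=\int f_k(b_k(\tau))\,d\nu(\tau). \tag{2}$$

The number $\mu=E|\psi_k(\varepsilon_i)|$ depends only on $\nu$. Write $w^{\otimes2}=ww^T$, let $\bar x_k$ be the site mean, and define

$$S_n=\frac1n\sum_i(x_i-\bar x_k)^{\otimes2},\qquad H_n=\frac1n\sum_i\kappa_k(x_i-\bar x_k)^{\otimes2},\qquad z_i=S_n^{-1/2}(x_i-\bar x_k).$$

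We assume that $S_n$ is invertible. Matrix norms are operator norms.

### 2.2 Subsampling algorithm and asymptotic properties

The pilot stage uses sizes $r_0$ and $m$, a bandwidth $h$, and bounds $0<\kappa_-<\kappa_+$.

**Algorithm 1** (Pilot estimation)

- *Sampling.* Each site draws a simple random sample $\mathcal C_k$ of $\min(m,n_k)$ calibration records. Next draw $2r_0$ independent pairs $(i_l,j_l)$, with $i_l$ uniform on all records and $j_l$ uniform on the site of $i_l$. Retain a pair if $i_l\ne j_l$ and neither record occurs in a calibration sample or an earlier pair.

- *Two pilots.* Let $\varrho(t)=\sqrt{1+t^2}$, and let $w_l$ be independent copies of $|N(0,1)|$. Define $\tilde\beta_1$ by minimizing
$$\sum_l w_l\,\varrho\{y_{i_l}-y_{j_l}-(x_{i_l}-x_{j_l})^T\beta\}$$
over $\beta$, using the retained pairs among the first $r_0$. Define $\tilde\beta_2$ in the same way from the last $r_0$.

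- *Local scores.* Put $e_i=y_i-x_i^T\tilde\beta_1$. Let $\tilde F_k$ be the empirical distribution function of $\{e_i:i\in\mathcal C_k\}$, with quantiles $\tilde b_k(\tau)$. Define $\tilde\psi_k$ by (2) with these quantiles. Let $\tilde\kappa_k$ be the projection onto $[\kappa_-,\kappa_+]$ of
$$\frac1{2h}\int\{\tilde F_k(\tilde b_k(\tau)+h)-\tilde F_k(\tilde b_k(\tau)-h)\}\,d\nu(\tau).$$

- *Hessian.* Let $U$ contain all records drawn so far, and put $J_k=I_k\setminus U$ and $J=\bigcup_kJ_k$. Set $u_i=x_i-|J_k|^{-1}\sum_{j\in J_k}x_j$ for $i\in J$, and $u_i=0$ for $i\in U$. Let $\hat H$ be the average of $\tilde\kappa_ku_i^{\otimes2}$ over $r_0$ further independent indices, uniform on $\{1,\dots,n\}$.

Let $\mathcal F$ be generated by these indices and weights and by the responses in $U$. Fix $\alpha\in(0,1]$. For $i\in J$, the inclusion probability $\pi_i\in[\alpha r/n,1]$ may be any function of $y_i$, the design and $\mathcal F$.

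**Algorithm 2** (Symmetrized one-step estimator)

- *Sampling.* For $i\in J$, draw independent indicators $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$. Independently give each record a partner $j=j(i)$, uniform on $J_k$. Only the partner's covariates are used, and only when $\delta_i=1$.

- *Estimation.* With $e_{ij}=y_i-\frac12(x_i+x_j)^T\tilde\beta_1-\frac12(x_i-x_j)^T\tilde\beta_2$, compute
$$g_i=(x_i-x_j)\tilde\psi_k(e_{ij})+u_j\tilde\psi_k(e_i),\qquad \hat\beta=\tilde\beta_2+\hat H^{-1}\frac1n\sum_{i\in J}\frac{\delta_i}{\pi_i}g_i. \tag{3}$$

If a pilot is not unique or $\hat H$ is singular, any fixed convention may be used. These events will have probability tending to zero.

To see the purpose of (3), write $\Delta_q=\tilde\beta_q-\beta_0$ for $q=1,2$, and $\varphi_k(s)=\int\tilde\psi_k(e-s)\,dF_k(e)$. The $u_j$ sum to zero over $J_k$, so

$$E(\hat\beta\mid\mathcal F)-\beta_0=\Delta_2+\hat H^{-1}\Psi(\Delta_2), \tag{4}$$

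where

$$\Psi(\Delta)=\sum_k\sum_{i,j\in J_k}\frac{x_i-x_j}{n|J_k|}\,\varphi_k\Big\{\tfrac12(x_i+x_j)^T\Delta_1+\tfrac12(x_i-x_j)^T\Delta\Big\}.$$

Interchanging $i$ and $j$ gives $\Psi(-\Delta)=-\Psi(\Delta)$. The pilot error $\Delta_2$ is symmetric, because it is computed from differences of identically distributed errors. Bias terms of every order therefore cancel in (4), and no expansion of $f_k$ is needed. The second term of $g_i$ cancels, to first order, the variance introduced by the partner.

We use the following assumptions.

**(A.1)** There is a fixed nondecreasing function $\omega$ with $\omega(0+)=0$ such that $|f_k(s)-f_k(t)|\le\omega(|s-t|)$ for all $k,s,t$. The constants $\kappa_\pm$ are fixed, $\kappa_-\le\kappa_k\le\kappa_+$, and $\mu$ is bounded away from zero.

**(A.2)** We have $r\le n$ and $m\to\infty$. For some positive integer $d=o(r)$, one of the following holds.

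(i) $p\le d$, $Km=o(n)$, and
$$\lim_{A\to\infty}\limsup_n\sup_{\|w\|=1}\frac1n\sum_i(w^Tz_i)^2I(|w^Tz_i|>A)=0,\qquad E\Big\|\frac1d\sum_{i\in\mathcal D}z_i^{\otimes2}\Big\|=O(1),$$
where $\mathcal D$ is a simple random sample of $d$ records.

(ii) $\max_i\|z_i\|^2\log(ep)\le d$ and $m=o(\min_kn_k)$.

The design conditions in (i) hold with $d=p$ if, for example, the empirical distribution of the $z_i$ has uniformly sub-Gaussian marginals. For fixed $p$ they reduce to uniform integrability of $\|z_i\|^2$. Case (ii) restricts only the leverages and covers sparse designs such as one-way layouts. Since $m$ may diverge arbitrarily slowly, the conditions on the sites amount to $K=o(n)$ in (i) and $\min_kn_k\to\infty$ in (ii).

**Theorem 1.** Assume (A.1) and (A.2), and take $h=(d/r_0)^{1/8}+m^{-1/4}$. There is a sequence $\eta_n\to0$, depending on neither the contrast nor the $\pi_i$, for which the following holds whenever $\eta_nr\le r_0=o(n)$. Let $a$ be any sequence of vectors with $a^TS_n^{-1}a=1$, and put $c_i=a^TH_n^{-1}(x_i-\bar x_k)$.

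(a) The estimator has the representation
$$a^T(\hat\beta-\beta_0)=\frac1n\sum_{i\in J}\frac{\delta_i}{\pi_i}c_i\psi_k(\varepsilon_i)+o_p(r^{-1/2}). \tag{5}$$

(b) Define
$$\sigma_n^2=\frac1{n^2}\sum_{i\in J}c_i^2E\Big\{\frac{\psi_k(\varepsilon_i)^2}{\pi_i}\,\Big|\,\mathcal F\Big\},\qquad \hat\sigma_n^2=\frac1{n^2}\sum_{i\in J}\frac{\delta_i}{\pi_i^2}(a^T\hat H^{-1}g_i)^2.$$
If $(r\sigma_n^2)^{-1}=O_p(1)$, then
$$a^T(\hat\beta-\beta_0)/\sigma_n\xrightarrow{d}N(0,1),\qquad \hat\sigma_n/\sigma_n\xrightarrow{p}1. \tag{6}$$

(c) The condition in (b) holds if $\pi_i\le Cr/n$ for a constant $C$. Under (A.2)(i), it also holds whenever $E(\sum_{i\in J}\pi_i\mid\mathcal F)=O_p(r)$.

The choice $r_0=\lceil\eta_nr\rceil$ makes the pilot negligible relative to $r$. The sequence $\eta_n$ is not explicit, but when $r=o(n)$ any fixed positive fraction of $r$ is admissible. Confidence intervals follow from (6) with a single subsample.

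For comparison with Yuan et al. (2023), take $K=1$ and $\nu$ uniform on their levels. By block inversion, the slope rows of their matrix $E_n^{-1}$ map the composite score of record $i$ to $H_n^{-1}(x_i-\bar x_1)\psi_1(\varepsilon_i)$. Thus (5) has the same influence function as their estimator has in fixed dimension. Taking $r=n$ and $\pi_i=1$ gives the classical full-data CQR variance under $d=o(n)$.

### 2.3 Optimal subsampling strategy and two-step algorithm

For probabilities $\pi_i=\pi_i(\varepsilon_i)$, define
$$V_\pi=\frac1{n^2}\sum_{i=1}^nE\{\psi_k(\varepsilon_i)^2/\pi_i\}(x_i-\bar x_k)^{\otimes2},$$
with $0/0=0$. The L-optimality criterion for the slopes is $\operatorname{tr}V_\pi$. Let $\chi_i=\|x_i-\bar x_k\|$, with average $\bar\chi$. Part (a) below is the usual Cauchy–Schwarz calculation. Part (b) shows that its solution can be implemented over the whole range of Theorem 1.

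**Theorem 2.** (a) If $\sum_iE\pi_i\le r$, then $\operatorname{tr}V_\pi\ge\mu^2\bar\chi^2/r$. Equality holds for
$$\pi_i^{Lopt}=\frac rn\,\frac{\chi_i|\psi_k(\varepsilon_i)|}{\mu\bar\chi}, \tag{7}$$
provided these values do not exceed one.

(b) Let $\pi_i^*=\min\{1,\alpha r/n+(1-\alpha)\pi_i^{Lopt}\}$, and obtain $\tilde\pi_i$ from it by replacing $\psi_k(\varepsilon_i)$ with $\tilde\psi_k(e_i)$. Run Algorithm 1, and then Algorithm 2 with probabilities $\tilde\pi_i$. Under the assumptions of Theorem 1,
$$\sum_{i\in J}\delta_i\le\{1+o_p(1)\}r,\qquad \sigma_n^2=a^TH_n^{-1}V_{\pi^*}H_n^{-1}a+o_p(1/r).$$
Under (A.2)(i), conclusion (6) holds without further conditions.

If the truncation at one is inactive and $\alpha<1$, then $\operatorname{tr}V_{\pi^*}$ is within a factor $(1-\alpha)^{-1}$ of the minimum. No full-data Gram matrix is computed. When each site is one machine, the sites send $O_p(r+r_0)$ vectors in total, plus a bounded number of scalars each.

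## 3 Two examples on the range of dimensions

The first example uses the accumulation of groupwise biases under asymmetric errors, a phenomenon that goes back to Huber (1973). The second uses the information lost to nuisance coefficients.

**Theorem 3.** Let $K=1$, and let $\nu$ be the point mass at $1/2$.

(a) Suppose that $p$ is odd, $p/\sqrt r\to\infty$ and $p\log p=o(r)$. There are designs and an error law satisfying (A.1) and (A.2)(ii), and contrasts with $a^TS_n^{-1}a=1$, for which the L-optimal estimator $\check\beta$ of Yuan et al. (2023) satisfies
$$\sqrt r\,a^T(\check\beta-\beta_0)\xrightarrow{p}\infty.$$

(b) Suppose that $r\to\infty$ and $\liminf p/r>0$. There are designs and an error law satisfying (A.1) and (A.2)(i) with $d=p$, apart from the requirement $d=o(r)$, with the following property. The fixed-dimension variance of the first coefficient under uniform sampling is $1/r$. However, no estimator $T$ based on the design and the responses of $\{1+o(1)\}r$ uniformly drawn records satisfies $\sqrt r(T-\beta_{01})\xrightarrow{d}N(0,1)$ uniformly in $\beta_0$.

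With $K=1$, uniform probabilities and $m+r_0=o(r)$, our procedure reads $\{1+o_p(1)\}r$ responses, and the law of its error does not depend on $\beta_0$. Part (b) therefore shows that the range $p=o(r)$ cannot be enlarged.

The logarithm in (A.2)(ii) is also needed. In the layout used for part (a), a uniform sample of fewer than $p\log p$ records misses a group with probability tending to one, by the coupon collector bound. The contrast is then unidentified.

## 4 Conclusion

Symmetrizing the CQR score extends optimal subsampling inference from fixed dimension to $p=o(r)$, with heterogeneous sites and arbitrary quantile levels. The results concern slopes and do not cover the quantile intercepts. Relative to Yuan et al. (2023), we use Poisson sampling with a probability floor, uniformly continuous densities, and the design conditions (A.2). The cancellation requires a common error law within each site. Finite-sample performance has not been examined here.

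## Appendix

Write $N=r_0$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. By (A.1), all densities are bounded by a constant $\bar f$.

For given inclusion probabilities, the estimator is equivariant under invertible linear maps of the covariates. Shifting the covariates of a site shifts $e_i$, $e_{ij}$ and $\tilde b_k$ equally. We may therefore assume that $x_i=z_i$ and $\|a\|=1$, while the $\chi_i$ keep their original values. Put $z_{ij}=z_i-z_j$ and $\ell=\max_i\|z_i\|^2$. Let $\mathcal I$ be generated by all indices drawn in Algorithm 1. "Case (i)" and "case (ii)" refer to (A.2).

We use three standard results.

**(T1)** Let $Y_l$ be adapted positive semidefinite $p\times p$ matrices with $\|Y_l\|\le R$ and $\|\sum_lE_{l-1}Y_l\|\le L$. For $0<t\le1$,
$$P\Big\{\Big\|\sum_l(Y_l-E_{l-1}Y_l)\Big\|\ge tL\Big\}\le2p\exp\{-t^2L/(3R)\}.$$
This follows from the matrix Freedman inequality (Tropp, 2011).

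**(T2)** For $N$ independent observations and a class of sets of VC dimension $V$, the expected maximal deviation of the empirical frequencies from their means is at most $C\sqrt{V/N}$. See Vershynin (2018, Section 8.3), whose symmetrization proof does not need identical distributions. Boolean combinations of a fixed number of half-spaces in $\mathbb R^p$ have $V=O(p)$.

**(T3)** Let $t$ be a standard Gaussian vector, and let $g$ be real, odd and $L$-Lipschitz on a symmetric set $\mathcal T$. Then
$$E\{g(t)^2I(t\in\mathcal T)\}\le L^2,\qquad P\{t\in\mathcal T,\ |g(t)|\ge s\}\le2e^{-s^2/(2L^2)}.$$
To see this, take an $L$-Lipschitz extension $g_0$ to the whole space. Its odd part $\{g_0(t)-g_0(-t)\}/2$ also extends $g$ and has mean zero. Now apply the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.6).

### Preliminary lemmas

Lemmas 1–4 assume only that $d=o(N)$ and $N\le c_0n$, for a sufficiently small constant $c_0$.

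Let $\Pi_{ij}=1/(nn_k)$ on $I_k\times I_k$ and $P_{ij}=1/(n|J_k|)$ on $J_k\times J_k$, with both zero elsewhere. Then $\Pi$ is the law of a pilot pair, and $\sum\Pi_{ij}z_{ij}^{\otimes2}=2I$. Put $\Gamma=\sum_{i,j\in J}\Pi_{ij}z_{ij}^{\otimes2}$. Decomposing sums of squares within each site gives

$$\tfrac12\Gamma\preceq\tfrac12\sum P_{ij}z_{ij}^{\otimes2}=\frac1n\sum_{i=1}^nu_i^{\otimes2}=I-\frac1n\sum_{i=1}^n(z_i-u_i)^{\otimes2}\preceq I. \tag{8}$$

By Cauchy–Schwarz, any real numbers $s_{ij}$ therefore satisfy

$$\Big\|\tfrac12\sum P_{ij}z_{ij}s_{ij}\Big\|^2\le\tfrac12\sum P_{ij}s_{ij}^2. \tag{9}$$

In case (i), apply Jensen's inequality to $t\mapsto(t^2-A)_+$. It shows that $(w^Tz_{ij})^2$ under $\Pi$, and $(w^Tu_i)^2$ under the uniform law on records, are uniformly integrable in the sense of (A.2)(i), uniformly in unit $w$ and in $U$. Any such variable $X$ with $EX^2\ge1/2$ satisfies $P(|X|\ge1/2)\ge c$. We call this the small-ball bound.

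**Lemma 1.** W.h.p., $\Gamma\succeq I$. If $N=o(n)$, then $\|\Gamma-2I\|=o_p(1)$. Moreover,
$$B:=1+N^{-1}\Big\|\sum_{l\text{ retained}}z_{i_lj_l}^{\otimes2}\Big\|=O_p(1).$$

*Proof.* In case (i), the pairs that meet $U$ have $\Pi$-mass at most $2|U|/n\le8N/n+o(1)$. Uniform integrability gives both claims about $\Gamma$.

The retained pairs are disjoint. Their Gram matrix is therefore at most twice the sum of $z_i^{\otimes2}$ over the distinct $i_l$ and the distinct $j_l$. Each of these two sets can be embedded in a simple random sample of size $2N$. By Jensen's inequality over subsets of size $d$, the Gram matrix of such a sample has expected norm $O(N)$.

In case (ii), put $Y_i=z_i^{\otimes2}+n_k^{-1}\sum_{j\in I_k}z_j^{\otimes2}$. Then $\|Y_i\|\le2\ell$, $\sum_iY_i=2nI$, and
$$0\preceq2I-\Gamma\preceq\frac2n\sum_{i\in U}Y_i.$$
The sum $\sum_l(Y_{i_l}+Y_{j_l})$ has mean $8NI$. By (T1), its norm is at most $16N$ w.h.p., which bounds $B$.

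For the calibration records, drawn one at a time, the conditional means of $Y_i$ sum to at most $2n\max_k\{m/(n_k-m)\}I=o(n)I$. By (T1), their total contribution has norm $o_p(n)$. Hence $\|2I-\Gamma\|\le32N/n+o_p(1)$. ∎

Put $\xi_l=\varepsilon_{i_l}-\varepsilon_{j_l}$. For $q=1,2$, let $\mathcal G_q$ be generated by $\mathcal I$, the calibration errors, the errors and weights of the retained pairs of the other pilot, and the values $|\xi_l|$ for the retained pairs of pilot $q$. In particular, $\hat H$ and the function $\Psi$ are $\mathcal G_2$-measurable.

**Lemma 2.** There are events $\mathcal E_q$, determined by $\mathcal I$ and the data and weights of pilot $q$, with $P(\mathcal E_q)\to1$ and the following property. Suppose that $g$ is real, odd and $L$-Lipschitz on a symmetric set $\mathcal S$, where $g$, $L$ and $\mathcal S$ are $\mathcal G_q$-measurable. Then

$$E\{g(\Delta_q)^2I(\mathcal E_q,\ \Delta_q\in\mathcal S)\mid\mathcal G_q\}\le CBL^2/N. \tag{10}$$

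*Proof.* Write $Z_l=z_{i_lj_l}$. Sums run over the retained pairs of pilot $q$. Given $\mathcal I$, their $\xi_l$ are independent and symmetric. Hence $t_l=w_l\operatorname{sign}(\xi_l)$ defines a standard Gaussian vector given $\mathcal G_q$. As a function of $\Delta=\beta-\beta_0$, the pilot loss is
$$\Lambda_t(\Delta)=\sum_l\{t_l^+\varrho(|\xi_l|-Z_l^T\Delta)+t_l^-\varrho(|\xi_l|+Z_l^T\Delta)\}.$$
It is convex in $\Delta$, and $\Lambda_{-t}(-\Delta)=\Lambda_t(\Delta)$.

*Step 1: curvature.* By (A.1), $f_k\ge\kappa_-/2$ on an interval of fixed length. Given $\mathcal I$, the events $\{w_l\ge1,\ |\xi_l|\le1\}$ for retained pairs are therefore independent, with probabilities at least some $c_1>0$. By thinning, we can mark all $N$ pairs independently with probability $c_1$, independently of $\mathcal I$, so that this event holds for every marked retained pair. Then
$$\nabla^2\Lambda_t(\Delta)\succeq\varrho''(2)\sum_{l\text{ marked}}Z_l^{\otimes2}I(|Z_l^T\Delta|\le1).$$

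In case (i), choose $c_2>0$ such that $\Pi(|w^Tz_{ij}|\ge1/2)\ge2c_2$ for all unit $w$. Let $\Theta=\{\Delta:\|\Delta\|^2\le c_2/2\}$. Chebyshev's inequality gives $\Pi(|z_{ij}^T\Delta|>1)\le c_2$ on $\Theta$. By (T2), uniformly in $w$ and $\Delta\in\Theta$, at least $\{c_1c_2-o_p(1)\}N$ marked pairs satisfy $|w^TZ_l|\ge1/2$ and $|Z_l^T\Delta|\le1$. Given the earlier draws, a pair is discarded with probability at most $8c_0+o(1)$. So at most $\{8c_0+o_p(1)\}N$ pairs are discarded, and we take $8c_0<c_1c_2/2$.

In case (ii), let $\Theta=\{\Delta:\max_l|Z_l^T\Delta|\le1\}$, the maximum being over retained pairs. Given the earlier draws, $Z_l^{\otimes2}I(l\text{ is marked and retained})$ has conditional mean between $c_1\Gamma$ and $2I$, and its norm is at most $4\ell$. Apply (T1) and Lemma 1.

In both cases, $t$ belongs w.h.p. to the symmetric, $\mathcal G_q$-measurable set
$$\mathcal T=\{t:\nabla^2\Lambda_t\succeq cNI\text{ on }\Theta\}.$$

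*Step 2: Lipschitz dependence.* For $t\in\mathcal T$, let $\Delta(t)$ be the unique minimizer of $\Lambda_t$ over $\Theta$. It is odd in $t$. Since $|\varrho'|\le1$,
$$\|\nabla\Lambda_t(\Delta)-\nabla\Lambda_s(\Delta)\|\le(BN)^{1/2}\|t-s\|.$$
For $s,t\in\mathcal T$, strong convexity and the first-order conditions at the two minimizers give
$$cN\|\Delta(s)-\Delta(t)\|^2\le\{\nabla\Lambda_t(\Delta(s))-\nabla\Lambda_s(\Delta(s))\}^T\{\Delta(s)-\Delta(t)\}.$$
Thus $\Delta(\cdot)$ is $C(B/N)^{1/2}$-Lipschitz on $\mathcal T$.

*Step 3: the constraint is inactive.* In case (i), apply (T3) to each coordinate. This gives
$$E\{\|\Delta(t)\|^2I(t\in\mathcal T)\mid\mathcal G_q\}\le CBp/N=o_p(1).$$
In case (ii), use (T3), the inequality $e^{-2x}\le e^{-x}/x$, and $\sum_l\|Z_l\|^2\le pBN$. The conditional probability that $t\in\mathcal T$ and $\max_l|Z_l^T\Delta(t)|=1$ is at most
$$\sum_l2\exp\Big(-\frac{cN}{B\|Z_l\|^2}\Big)\le CB^2p\exp\Big(-\frac{cN}{8B\ell}\Big)=o_p(1).$$

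Let $\mathcal E_q$ be the event that $t\in\mathcal T$ and $\Delta(t)$ is interior to $\Theta$. On this event, convexity makes $\Delta(t)$ the unique unconstrained minimizer $\Delta_q$. Finally, apply (T3) to $g(\Delta(t))$ on the symmetric set $\{t\in\mathcal T:\Delta(t)\in\mathcal S\}$. ∎

We next record three bounds for the local scores. Put $D_k=\|\tilde F_k-F_k\|_\infty$ and $\omega_*(s)=\inf_{t>0}\{\omega(t)+s/t\}$, so that $\omega_*(0+)=0$. For all $b,b'$,
$$|f_k(b)-f_k(b')|\le\omega_*(|F_k(b)-F_k(b')|).$$
Indeed, if $|b-b'|\le t$, the left side is at most $\omega(t)$. Otherwise, integrating over an interval of length $t$ between $b$ and $b'$ bounds each density value by $\omega(t)+|F_k(b)-F_k(b')|/t$.

Continuity of $F_k$ gives $|F_k(\tilde b_k(\tau)+s)-\tau|\le D_k+\bar f|s|$. Also $\varphi_k'(s)=-\int f_k(\tilde b_k(\tau)+s)\,d\nu(\tau)$. It follows that

$$\begin{aligned}
\int|\tilde\psi_k(e-s)-\psi_k(e)|\,dF_k(e)&\le D_k+\bar f|s|,\\
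|\varphi_k'(s)+\kappa_k|&\le\omega_*(D_k+\bar f|s|),\\
|\tilde\kappa_k-\kappa_k|&\le D_k/h+\omega(h)+\omega_*(D_k).
\end{aligned} \tag{11}$$

All three left sides are uniformly bounded. The first integrand is at most one, so the same bound holds for its square.

Let $H_J=n^{-1}\sum_i\kappa_ku_i^{\otimes2}$. We work on the $\mathcal I$-measurable event $\{\Gamma\succeq I\}$. There $v=H_J^{-1}a$ has norm at most $2/\kappa_-$, by (8). Define
$$W_{ij}=P_{ij}\{(v^Tu_i)^2+(v^Tu_j)^2\}.$$
These weights are $\mathcal I$-measurable and have bounded total mass. They satisfy $\frac12P_{ij}(v^Tz_{ij})^2\le W_{ij}$.

**Lemma 3.** There are a $\mathcal G_2$-measurable $\gamma_n=o_p(1)$ and an $\mathcal I$-measurable convex symmetric set $\mathcal S$, containing $\Delta_2$ w.h.p., with the following property. For every $\Delta\in\mathcal S$, the inequalities

$$D_k+|z_i^T\Delta_1|+|z_j^T\Delta_1|\le h^{3/2},\qquad |z_{ij}^T\Delta|\le h \tag{12}$$

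hold outside a set of pairs of $W$-mass at most $\gamma_n$.

*Proof.* Let $\lambda_k$ be the average of $\|z_j\|^2$ over $\mathcal C_k$. Call $i\in J$ good if $\|z_i\|^2+\lambda_k\le2\sqrt{dN}$, and call a pair good if both of its records are good.

In case (ii), all records are good. In case (i), $E\{n^{-1}\sum_{i=1}^n(\|z_i\|^2+\lambda_k)\}=2p$, so only $o_p(n)$ records are bad. The bad pairs then have $P$-mass $o_p(1)$. By uniform integrability, their $W$-mass is also $o_p(1)$.

If $J_k$ is nonempty, then $|\mathcal C_k|=m$. Conditional on $\mathcal I$ and the first pilot, (T2) bounds the expectation of $D_k$ by
$$Cm^{-1/2}+\bar f\,m^{-1}\sum_{j\in\mathcal C_k}|z_j^T\Delta_1|.$$
Applying (10) to linear functions, we obtain for every good $i$

$$E\{(D_k+|z_i^T\Delta_1|+|z_i^T\Delta_2|)I(\mathcal E_1\cap\mathcal E_2)\mid\mathcal I\}\le CB^{1/2}h^2. \tag{13}$$

By Markov's inequality, the good pairs that violate the first inequality in (12) have $W$-mass $O_p(h^{1/2})$. Take
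$$\mathcal S=\Big\{\Delta:\sum_{(i,j)\text{ good}}W_{ij}|z_{ij}^T\Delta|\le h^{3/2}\Big\}.$$
By (13), this set contains $\Delta_2$ w.h.p. For $\Delta\in\mathcal S$, the good pairs that violate the second inequality have $W$-mass at most $h^{1/2}$. Let $\gamma_n$ be $h^{1/2}$ plus the mass of the pairs that are bad or violate the first inequality. ∎

**Lemma 4.** W.h.p. $\hat H$ is invertible, and $\hat v=\hat H^{-1}a$ satisfies $\|\hat v-v\|=o_p(1)$.

*Proof.* Put $\tilde H=n^{-1}\sum_i\tilde\kappa_ku_i^{\otimes2}$. By (9), (11) and Lemma 3,
$$\|(\tilde H-H_J)v\|^2\le\sum W_{ij}(\tilde\kappa_k-\kappa_k)^2=o_p(1).$$
Since $\hat v-v=\hat H^{-1}(H_J-\hat H)v$, it suffices to show that $\hat H\succeq cI$ w.h.p. and $\|\hat H^{-1}(\hat H-\tilde H)v\|=o_p(1)$. Condition on everything that precedes the Hessian sample. In case (ii), $\|u_i\|^2\le4\ell$, and both claims follow from (T1).

In case (i), the small-ball bound and (T2) give $\hat H\succeq cI$ w.h.p. Split $v^Tu_i=s_i'+s_i''$, where $s_i''=v^Tu_iI(|v^Tu_i|>A)$, and put $\theta_A=n^{-1}\sum_i(s_i'')^2$. Write $\hat E$ for the average over the Hessian sample.

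The deviation of $\hat E(\tilde\kappa us')$ from its mean has expected squared norm at most $CA^2p/N$. By (8), the mean of $\hat E(\tilde\kappa us'')$ has squared norm at most $C\theta_A$. Cauchy–Schwarz also gives
$$\|\hat H^{-1/2}\hat E(\tilde\kappa us'')\|^2\le\hat E\{\tilde\kappa(s'')^2\},$$
and the right side has mean at most $C\theta_A$. Let $n\to\infty$ and then $A\to\infty$, using uniform integrability. ∎

### Proof of Theorem 1

*The conditional mean.* Define $R(\Delta)=a^T\Delta+\hat v^T\Psi(\Delta)$. This function is odd and $\mathcal G_2$-measurable. Let $\varphi'_{ij}$ denote $\varphi_k'$ evaluated at $\frac12(z_i+z_j)^T\Delta_1+\frac12z_{ij}^T\Delta$. Since $a=H_Jv$,
$$\nabla R(\Delta)=\tfrac12\sum P_{ij}z_{ij}\big\{(v^Tz_{ij})(\kappa_k+\varphi'_{ij})+(\hat v-v)^Tz_{ij}\,\varphi'_{ij}\big\}.$$
By (9), (11) and Lemmas 3 and 4,
$$\sup_{\Delta\in\mathcal S}\|\nabla R(\Delta)\|\le C\{\gamma_n^{1/2}+\omega_*(Ch)+\|\hat v-v\|\}=o_p(1).$$
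This bound is $\mathcal G_2$-measurable, and $\mathcal S$ is convex. Lemma 2 therefore yields

$$\sqrt N\,R(\Delta_2)=o_p(1). \tag{14}$$

The variable $R(\Delta_2)$ does not involve the $\pi_i$. Moreover, (14) holds along every sequence of unit vectors $a$ and integers $N\in[\sqrt{dr},c_0n]$. Hence
$$\zeta_n:=\sup_{a,N}E\min\{1,\sqrt N|R(\Delta_2)|\}\to0.$$
Set $\eta_n=\max\{\zeta_n,\sqrt{d/r}\}$. If $\eta_nr\le N=o(n)$, then for each $t>0$ and all large $n$,
$$P\{\sqrt r|R(\Delta_2)|>t\}\le\frac{\zeta_n}{t\sqrt{\eta_n}}\to0.$$

*The fluctuation.* Now $N=o(n)$. By Lemma 1 and (8), $\|n^{-1}\sum_i(z_i-u_i)^{\otimes2}\|=o_p(1)$. Since $H_n-H_J=n^{-1}\sum_i\kappa_k(z_i-u_i)^{\otimes2}$, we have $\|v-H_n^{-1}a\|=o_p(1)$. Therefore

$$\frac1n\sum_{i=1}^n(v^Tu_i-c_i)^2=o_p(1),\qquad\text{and in particular}\qquad\frac1n\sum_{i\in U}c_i^2=o_p(1). \tag{15}$$

For $i\in J$, put $X_i=\hat v^Tg_i-c_i\psi_k(\varepsilon_i)$. Since $z_{ij}+u_j=u_i$,
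$$\begin{aligned}
X_i={}&(\hat v-v)^Tg_i+(v^Tu_i-c_i)\psi_k(\varepsilon_i)\\
&+v^Tz_{ij}\{\tilde\psi_k(e_{ij})-\psi_k(\varepsilon_i)\}+v^Tu_j\{\tilde\psi_k(e_i)-\psi_k(\varepsilon_i)\}.
\end{aligned}$$
For each of these four terms, $n^{-1}$ times the sum of the conditional second moments is $o_p(1)$. For the first, use (8) and Lemma 4. For the second, use (15). For the last two, use (11) and Lemma 3 with $\Delta=\Delta_2$. Because $\pi_i\ge\alpha r/n$,

$$\sum_{i\in J}E\Big\{\Big(\frac{\delta_iX_i}{n\pi_i}\Big)^2\,\Big|\,\mathcal F\Big\}\le\frac1{\alpha rn}\sum_{i\in J}E(X_i^2\mid\mathcal F)=o_p(1/r). \tag{16}$$

Given $\mathcal F$, the summands of $T_n=n^{-1}\sum_{i\in J}\delta_iX_i/\pi_i$ are independent, and $E(T_n\mid\mathcal F)=\hat v^T\Psi(\Delta_2)$. The remainder in (5) equals
$$R(\Delta_2)+T_n-E(T_n\mid\mathcal F).$$
By (16) and the choice of $\eta_n$, it is $o_p(r^{-1/2})$. This proves (a).

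*The limit.* Given $\mathcal F$, the variables $L_i=\delta_ic_i\psi_k(\varepsilon_i)/(n\pi_i)$ are independent and centred, with total variance $\sigma_n^2$. For $t>0$,
$$r\sum_{i\in J}E\{L_i^2I(\sqrt r|L_i|>t)\mid\mathcal F\}\le\frac1{\alpha n}\sum_{i=1}^nc_i^2I(|c_i|>t\alpha\sqrt r)\to0.$$
The convergence follows from uniform integrability in case (i), and from $|c_i|\le C\sqrt d$ in case (ii).

If $(r\sigma_n^2)^{-1}=O_p(1)$, the conditional Lindeberg condition thus holds in probability. It gives both $\sum L_i/\sigma_n\xrightarrow{d}N(0,1)$ and $\sum L_i^2/\sigma_n^2\xrightarrow{p}1$. By (16) and the triangle inequality, $\hat\sigma_n=(\sum L_i^2)^{1/2}+o_p(r^{-1/2})$. This proves (b).

For (c), note that $n^{-1}\sum_{i=1}^nc_i^2\ge\kappa_+^{-2}$ and $E\psi_k(\varepsilon_i)^2\ge\mu^2$. Together with (15), these give the first assertion. For the second, Cauchy–Schwarz gives
$$\sigma_n^2\,E\Big(\sum_{i\in J}\pi_i\,\Big|\,\mathcal F\Big)\ge\Big(\frac\mu n\sum_{i\in J}|c_i|\Big)^2.$$
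In case (i), the right side is bounded away from zero by the small-ball bound and $|U|=o(n)$. ∎

### Proof of Theorem 2

Cauchy–Schwarz gives $(\operatorname{tr}V_\pi)\sum_iE\pi_i\ge(\mu\bar\chi)^2$, and substituting (7) gives equality. This proves (a).

For (b), put $\theta_i=E\{|\tilde\psi_k(e_i)-\psi_k(\varepsilon_i)|\mid\mathcal F\}$. For $A\ge0$ and $s,\tilde s\in[0,1]$,
$$s^2\Big|\frac1{\alpha+A\tilde s}-\frac1{\alpha+As}\Big|=\frac{As^2|s-\tilde s|}{(\alpha+A\tilde s)(\alpha+As)}\le\frac{|s-\tilde s|}\alpha.$$
Truncating two probabilities at one cannot increase the distance between their reciprocals. Hence
$$r\,\big|\sigma_n^2-a^TH_n^{-1}V_{\pi^*}H_n^{-1}a\big|\le\frac1{\alpha n}\Big(\sum_{i\in J}c_i^2\theta_i+\sum_{i\in U}c_i^2\Big).$$
This is $o_p(1)$ by (11), (15) and Lemma 3.

Next,
$$E\Big(\sum_{i\in J}\delta_i\,\Big|\,\mathcal F\Big)\le r+\frac r\mu\sum_{i\in J}\frac{\chi_i\theta_i}{n\bar\chi}.$$
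By (11) and (13), the good records contribute $o_p(1)$ to the last sum. Bad records occur only in case (i). There, the small-ball bound makes the first absolute moment of each centred covariate comparable to its root mean square. Minkowski's inequality then gives $\bar\chi\ge c(n^{-1}\sum_i\chi_i^2)^{1/2}$. By Cauchy–Schwarz, the $o_p(n)$ bad records also contribute $o_p(1)$.

The conditional variance of $\sum_{i\in J}\delta_i$ is at most its conditional mean, so the bound on the subsample size follows. The final assertion follows from Theorem 1(b) and (c). ∎

### Proof of Theorem 3

In both examples we choose $n$ so that $n/r^2\to\infty$. Repeated draws of a record then have vanishing probability, so the sampled errors may be treated as independent.

(a) Take $G=p+1$ groups whose covariate vectors are the vertices of a regular simplex centred at zero. Half of the groups contain $n_0$ records each, and the other half contain $2n_0$ each. Then $\max_i\|z_i\|^2\le3G/2$, so (A.2)(ii) holds.

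Let $a^T\beta$ be the average regression value of the small groups minus that of the large groups. The least squares variance formula gives $a^TS_n^{-1}a=9/2$, so normalizing $a$ only changes a constant.

Choose a continuous, compactly supported density with median zero that equals $1-16t$ near zero. Its quantile function satisfies, uniformly on $(0,1)$,
$$Q(u)=(u-\tfrac12)+8(u-\tfrac12)^2+O(|u-\tfrac12|^3).$$
Let $V$ be the lower or upper median of $s$ independent uniform variables. The moments of the beta distribution give
$$|EV-\tfrac12|\le\frac1{2s},\qquad E(V-\tfrac12)^2=\frac{1+o(1)}{4s},\qquad E|V-\tfrac12|^3=O(s^{-3/2}).$$
Thus $EQ(V)$ lies between $\{3/2+o(1)\}/s$ and $\{5/2+o(1)\}/s$, and $Q(V)$ has variance $O(1/s)$.

All covariates have the same norm, and $|1/2-I(\cdot)|=1/2$. The L-optimal probabilities of Yuan et al. (2023) are therefore uniform, whatever the pilot. Their estimator fits a sample median in each group.

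Put $s_0=2r/(3G)$. Since $s_0/\log G\to\infty$, Chernoff's bound shows that w.h.p. the group counts are uniformly $\{1+o(1)\}s_0$ and $\{2+o(1)\}s_0$. Bound the estimated contrast from below by using lower medians in the small groups and upper medians in the large groups. Given the counts, the error of this lower bound has variance $O(1/r)$ and mean at least
$$\frac{3/2-5/4+o(1)}{s_0}.$$
Since $\sqrt r/s_0\to\infty$, the claim follows.

(b) Let the design contain every vector in $\{-1,1\}^p$ equally often, and let $f(t)=e^{-|t|}/2$. The design is isotropic and sub-Gaussian. Here $\kappa_1=1/2$ and $E\psi_1^2=1/4$, so the fixed-dimension variance is $1/r$.

Let $s=\{1+o(1)\}r$ be the number of draws. Write the sampled design as $(X_1,X_-)$, where $X_1$ is its first column. Its entries are independent random signs. Put $p'=p-1$ and $\mathsf G=X_-X_-^T$. Then $\operatorname{tr}\mathsf G=sp'$ and $E\operatorname{tr}\mathsf G^2\le sp'(s+p')$. Since $\operatorname{rank}\mathsf G\ge(\operatorname{tr}\mathsf G)^2/\operatorname{tr}\mathsf G^2$, Jensen's inequality gives $E\operatorname{rank}X_-\ge sp'/(s+p')$.

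Write $X_1=X_-\gamma+X^\perp$, with $X^\perp$ orthogonal to the columns of $X_-$. By independence of $X_1$ and $X_-$,
$$E\|X^\perp\|^2=s-E\operatorname{rank}X_-\le\frac{s^2}{s+p'}.$$

Give the last $p'$ coefficients the prior $N(0,A^2I)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the sample when the first coefficient is $0$ and $r^{-1/2}$. Given the sampled design, $\mathbb P_1$ is obtained from $\mathbb P_0$ by shifting the nuisance coefficients by $\gamma/\sqrt r$ and the errors by $X^\perp/\sqrt r$. A Laplace shift of size $t$ has Kullback–Leibler divergence $e^{-|t|}+|t|-1\le t^2/2$. Data processing therefore gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{E\|\gamma\|^2}{2rA^2}+\frac{s^2}{2r(s+p')}.$$
There are finitely many possible sampled designs, so $A=A_n$ can be chosen to make the first term tend to zero. It follows that $\limsup\mathrm{KL}(\mathbb P_1\|\mathbb P_0)<1/2$.

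If the asserted estimator existed, $\sqrt r\,T$ would converge to $N(0,1)$ under $\mathbb P_0$ and to $N(1,1)$ under $\mathbb P_1$. Data processing and weak lower semicontinuity of the divergence would then give $\liminf\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge1/2$, a contradiction. ∎
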